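# Agreement of Exact and Approximate Cross-Validation in Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

Additive spline estimates with a common number of equispaced knots are considered. Under regularity conditions, the $r$th order approximation to leave-one-out cross-validation selects exactly the same number of knots as cross-validation, with probability tending to one, if the target function is Hölder of order greater than $1/(4r)$. An example shows that at order $1/(4r)$, if the range of candidates is wide enough, the two choices can differ by a power of the sample size along a subsequence. The example covers $r=1,2$ in normal, logit and Poisson regression, and every $r$ in normal regression.

*Key words and phrases:* additive spline, cross-validation, infinitesimal jackknife, anti-concentration, lacunary series.

## 1. INTRODUCTION

Burman [4] proved that leave-one-out cross-validation makes an asymptotically optimal choice of the number of knots for the additive spline estimates of C. Stone [13]. To avoid refitting, he proposed one- and two-step approximations and showed that they are optimal too. His theorems compare losses to first order and do not distinguish among the three criteria. This leaves two questions. Do the approximations recover the cross-validated model itself? And what is gained by the second step?

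Let $f^*$ be the closest additive approximation to the response function, with components that are Hölder of order $\beta$. Let the number of knots $k$ range up to $n^{1-\alpha}$. Under the conditions of Section 2, we show that the $r$th order approximation selects *the same* $k$ as cross-validation, with probability tending to one, whenever $\beta>1/(4r)$. The model may be misspecified. Thus one step is enough for $\beta>1/4$, and two steps are enough for $\beta>1/8$.

These thresholds cannot be lowered. For $\beta\le 1/(4r)$ and $\alpha<2\beta/(1+2\beta)$ we give an explicit response function with the following property. Along a sequence of sample sizes, with probability as near one as we please, cross-validation takes at most $n^{1/4}$ knots while the approximation takes a number of order $n^{1/(1+2\beta)}\ge n^{2/3}$. This is proved for $r=1,2$ in all three examples of [4], and for every $r$ in the normal case.

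The second step must include a third-derivative term. That term is missing from the two-step formula of [4] and from the approximate leave-one-out (ALO) criterion [1, 11, 12]. In logit and Poisson regression, both have threshold $1/4$, the same as one step.

Most earlier work concerns the values of the criteria. M. Stone [14] obtained the first order equivalence for a fixed model. Rahnama Rad and Maleki [12] bounded the error of ALO in high dimensions. Giordano, Jordan, and Broderick [10] bounded the error of Taylor expansions of any order in the case weights, and our approximations are of this kind. The closest work on selection is that of Wilson, Kasy, and Mackey [16]. For a penalty parameter, under curvature and identifiability conditions, they showed that the estimates tuned by exact and approximate cross-validation are within $O(1/n)$ of each other. Their constants involve gradient moments, which grow with the dimension. We know of no earlier threshold for exact agreement among a growing number of models of growing dimension.

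The difficulty is to bound from below the gap between the best and the second best score. There are polynomially many candidates, they are not nested, and their expected scores may be tied. Bounds for Gaussian maxima in terms of the expected maximum were given by Chernozhukov, Chetverikov, and Kato [5] and, for differences of maxima, by Belloni, Fang, and Shen [2]. We prove an inequality of a similar form for $U$-statistics (Lemma 4.6), which needs no Gaussian approximation of the scores.

Section 2 gives the conditions, and Section 3 the criteria, the main results and the example. Section 4 states the lemmas. The main results are proved in Section 5 and the lemmas in Section 6.

## 2. THE MODEL AND ADDITIVE SPLINES

Let $Z=(X,Y)\in[0,1]^p\times R$, and let $Z_1,\dots,Z_n$ be independent copies of $Z$. Put $w(y,u)=yb_1(u)+b_2(u)$, and let $w_i$ be its $i$th derivative in $u$. For a function $s$ we write $w(Z,s)=w(Y,s(X))$, and similarly for $w_i$. Let $\Lambda(s)=Ew(Z,s)$ and $m(x)=E(Y\mid X=x)$.

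**Condition 1.** *The functions $b_1,b_2$ are infinitely differentiable and $b_1'>0$. The values of $Y$ lie in a closed interval $S$, and $w_2(y,u)<0$ for $y\in S$, $u\in R$.*

**Condition 2.** *$X$ has a density $g$ bounded away from zero and infinity.*

**Condition 3.** *$\sup_xE(|Y|^q\mid X=x)<\infty$ for all $q$, and $\inf_x\operatorname{Var}(Y\mid X=x)>0$.*

**Condition 4.** *The maximum of $\Lambda$ over bounded additive functions is attained at a function $f^*$ whose components are Hölder of order $\beta\in(0,1]$.*

Compared with [4], we ask for smoother $b_1,b_2$, a lower bound on the variance, and the Hölder condition. We allow $f^*$ to be a spline.

We call the model *canonical* if $Y$ given $X=x$ has density $\exp\{yf(x)-b(f(x))\}$ with respect to some measure, where the cumulant function $b$ is finite on $R$ and $b''>0$. Then $w(y,u)=yu-b(u)$. The examples of [4] are canonical.

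**Example 1.** Normal: $b(u)=u^2/2$.

**Example 2.** Binomial-logit: $b(u)=n_0\log(1+e^u)$.

**Example 3.** Poisson: $b(u)=e^u$.

Fix $d\ge1$. Let $S_k$ consist of the additive functions whose components are $C^{d-1}$ splines of degree $d$ with knots at the multiples of $1/k$. The candidates are $1\le k\le K_n=n^{1-\alpha}$, where $0<\alpha<1$. Let $s_k$ maximize $\Lambda$ over $S_k$. Norms and inner products of functions of $x$ refer to Lebesgue measure.

## 3. CROSS-VALIDATION AND ITS APPROXIMATIONS

**a.** For weights $v\in[0,1]^n$, let $\hat s_k^v$ maximize $\sum v_iw(Z_i,s)$ over $S_k$. We omit $v$ when all the weights are one. Let $\phi_j(t)=w(Z_j,\hat s_k^v)$, where $v_j=1-t$ and the other weights are one. Cross-validation and its $r$th order approximation, $r\ge1$, are

$$CV(k)=\sum_j\phi_j(1),\qquad CV_r(k)=\sum_j\sum_{i=0}^r\phi_j^{(i)}(0)/i!.\tag{3.1}$$

By Lemma 4.3 these exist for all $k\le K_n$ with probability tending to one. Otherwise they may be defined arbitrarily. Let $\hat k$ be a maximizer of $CV$, and $\hat k_{\mathcal C}$ a maximizer of any other criterion $\mathcal C$.

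Let $\psi$ be a vector of basis functions for $S_k$, and put $e_j^v=w_1(Z_j,\hat s_k^v)$ and

$$G^v_{ij}=\psi(X_i)'\Big\{-\sum_lv_lw_2(Z_l,\hat s_k^v)\psi(X_l)\psi(X_l)'\Big\}^{-1}\psi(X_j).$$

Differentiating the likelihood equations gives

$$\frac{\partial\hat s_k^v(X_l)}{\partial v_i}=G^v_{li}e^v_i,\qquad
\frac{\partial G^v_{jj}}{\partial v_i}=(G^v_{ij})^2w_2(Z_i,\hat s_k^v)+e^v_i\sum_lv_lw_3(Z_l,\hat s_k^v)(G^v_{jl})^2G^v_{li}.\tag{3.2}$$

With $M=\sum w(Z_j,\hat s_k)$, $h_j=G_{jj}$ and $a_j=-w_2(Z_j,\hat s_k)$, it follows that

$$CV_1=M-\sum h_je_j^2,\qquad CV_2=CV_1-Q_1-Q_2,\tag{3.3}$$

where

$$Q_1=\tfrac32\sum_ja_jh_j^2e_j^2,\qquad Q_2=-\tfrac12\sum_{j,l}e_j^3w_3(Z_l,\hat s_k)G_{jl}^3.$$

Up to scale and an additive constant, $CV_1$ is the one-step criterion (3.9) of [4]. The two-step criterion (3.10) of [4], as printed, is $TS=CV_1+\frac32\sum h_j^2e_j^2$. A factor $w_2$ appears to have been dropped there, and restoring it gives $TS'=CV_1-Q_1$. We treat both versions, together with

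$$ALO=\sum_jw\big(Y_j,\ \hat s_k(X_j)-h_je_j/(1-a_jh_j)\big).$$

Our first result says that the winner of cross-validation wins by a margin. Let

$$\Omega_k=k+n\|s_k-f^*\|_2^2,\qquad R_n=\min_{k\le K_n}\Omega_k.$$

**Theorem 3.1.** *Assume Conditions 1–4 and let $\eta>0$. With probability tending to one,*

$$CV(\hat k)-CV(l)\ge n^{-\eta}R_n^{-1/2}\max(\hat k,l)\qquad\text{for all }l\le K_n,\ l\ne\hat k.$$

**Theorem 3.2.** *Assume Conditions 1–4. If $\beta>1/(4r)$ and $\mathcal C=CV_r$, then $P(\hat k_{\mathcal C}=\hat k)\to1$. If $\beta>1/4$, the same holds for $TS$, $TS'$ and $ALO$.*

**b.** *An Example.* Take a canonical model with $X$ uniform on $[0,1]^p$. Let $N_j=2^{j!}$ and $c_N(x)=\cos\{\pi Nx_1-(d+1)\pi/2\}$, and put

$$m(x)=b'(\theta_0)+A\sum_{j\ge j_0}N_j^{-\beta}c_{N_j}(x),\qquad f=(b')^{-1}\circ m.\tag{3.4}$$

For $\beta<1$ this lacunary series is Hölder of order $\beta$. So if $j_0$ is large, $f$ is well defined and Conditions 1–4 hold with $f^*=f$.

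**Theorem 3.3.** *Consider any of the following cases:*

(a) *$r=1$, $\mathcal C=CV_1$ or $TS$, and any canonical family;*

(b) *$r=1$, $\mathcal C=TS'$ or $ALO$, and any canonical family with $b'''\not\equiv0$;*

(c) *$r=2$, $\mathcal C=CV_2$, and any of Examples 1–3;*

(d) *$r\ge1$, $\mathcal C=CV_r$, and Example 1.*

*Let $0<\beta\le1/(4r)$, $\alpha<2\beta/(1+2\beta)$ and $\varepsilon>0$. Then there are $\theta_0,A,j_0$ and sample sizes $n_j\asymp N_j^{1+2\beta}$ such that, under (3.4) and with $n=n_j$,*

$$\liminf_{j\to\infty}P\big(\hat k\le n^{1/4}\ \text{and}\ \hat k_{\mathcal C}=N_j\big)\ge1-\varepsilon.$$

*If $\beta<1/(4r)$, this probability tends to one.*

*Remarks.* 1. There is no conflict with the optimality theorems of [4]. The two models in Theorem 3.3 are of very different size but have nearly the same loss.

2. The factor $n^{-\eta}$ in Theorem 3.1 cannot be replaced by one tending to infinity. For $\beta=1/(4r)$, the proof of Theorem 3.3 shows that $R_n=O(N_j)$ and that $CV(N_j)$ is within $O_p(N_j^{1/2})$ of the best remaining score.

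3. For $r\ge3$, sharpness is proved only in the normal case. We do not treat a separate number of knots for each coordinate.

## 4. TECHNICAL RESULTS

Conditions 1–4 are assumed throughout, and $c,C$ denote positive constants. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. As in [8], we write $F\prec x$ or $F=O_\prec(x)$ if $|F|\le n^\varepsilon x$ w.o.p. for every $\varepsilon>0$, uniformly in $k\le K_n$ and the other indices. Polynomially many such bounds hold simultaneously. Note that $\max|Y_i|\prec1$. Put $\delta=(k/n)^{1/2}$, so that $\delta\le n^{-\alpha/2}$.

The first lemma collects standard inequalities.

**Lemma 4.1.** (a) *If $E\ell(Z)=0$ and $|\ell(z)|\le A_0(1+y^2)$, then for $q\ge2$ the $L^q$ norm of $\sum\ell(Z_i)$ is at most $C_qn^{1/q}\{(nE\ell^2)^{1/2}+A_0\}$.*

(b) *Let $\kappa(z,z')$ be degenerate, that is, of mean zero in each argument. Suppose that $|\kappa|\le A_0(1+y^2)(1+y'^2)$ and that $\kappa(z,Z)$ and $\kappa(Z,z)$ have $L^2$ norms at most $A_1(1+y^2)$. Then the $L^q$ norm of $\sum_{i\ne j}\kappa(Z_i,Z_j)$ is at most $C_qn^{2/q}\{n(E\kappa^2)^{1/2}+n^{1/2}A_1+A_0\}$.*

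(c) *Let $F\prec n^C$ be a statistic, and for each $i$ let $F^{(i)}$ be a statistic not involving $Z_i$. If $F-F^{(i)}\prec x$ for a nonrandom $x\ge1/n$, then $F-\mu\prec n^{1/2}x$ for some nonrandom $\mu$. If $EF^2\le n^C$, we may take $\mu=EF$.*

Let $\Pi=\Pi_k$ denote the orthogonal projection on $S_k$, and also its kernel. This kernel is the sum of the $p$ univariate kernels minus $p-1$. For a weight bounded away from zero and infinity, $k$ times the Gram matrix of the univariate B-splines is banded and has eigenvalues in $[c,C]$ (see [6]). By Demko [7], the entries of its inverse decay geometrically away from the diagonal. Hence

$$\Pi(x,x)\asymp k,\qquad|\Pi(x,x')|\le C+Ck\sum_te^{-ck|x_t-x_t'|}.\tag{4.1}$$

So $\Pi$ is bounded on $L^\infty$, and $\|u\|_\infty\le Ck^{1/2}\|u\|_2$ for $u\in S_k$. Markov's inequality for polynomials gives $\|\partial_tu\|_q\le Ck\|u\|_q$ for $q=2,\infty$. Therefore $\|u\|_\infty$ is at most twice the maximum of $|u|$ on a grid of $O(k^p)$ points, and a pointwise $\prec$ bound on a random spline holds also in sup norm.

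**Lemma 4.2.** (a) *If $c\le\omega\le C$, the operator $u\mapsto\Pi(\omega u)$ on $S_k$ has an inverse that is bounded in $L^2$ and in $L^\infty$, uniformly in $k$.*

(b) *$s_k$ exists, $\|s_k-f^*\|_\infty\le Ck^{-\beta}$, and $\Lambda(f^*)-\Lambda(s_k)\asymp\|s_k-f^*\|_2^2$.*

Let $H$ be the operator in (a) with $\omega=-g\,w_2(m,s_k)$, and let $\Gamma(\cdot,x)=H^{-1}\Pi(\cdot,x)$. This kernel is symmetric. By (4.1) and Lemma 4.2,

$$\Gamma(x,x)\asymp k,\quad|\Gamma|\le Ck,\quad\|\Gamma(\cdot,x)\|_2\le Ck^{1/2},\quad\|\Gamma(\cdot,x)\|_1\le C.\tag{4.2}$$

Put $\xi_k(z)=w_1(z,s_k)$, so that $E\xi_k(Z)u(X)=0$ for $u\in S_k$. Define

$$\Delta_k=\frac1n\sum_i\xi_k(Z_i)\Gamma(\cdot,X_i),\qquad\kappa_k(z,z')=\frac1n\xi_k(z)\xi_k(z')\Gamma(x,x'),\qquad U_k=\sum_{i<j}\kappa_k(Z_i,Z_j).$$

The kernel $\kappa_k$ is degenerate and $EU_k^2\le Ck$. Lemma 4.1 gives $U_k\prec k^{1/2}$ and $\|\Delta_k\|_\infty\prec\delta$. Also $t_k=E\xi_k^2(Z)\Gamma(X,X)\asymp k$.

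**Lemma 4.3.** *Let $v$ range over the weights with at most two entries different from one. W.o.p., $\hat s_k^v$ exists, is unique and is smooth in $v$. Uniformly in $v$ and $t\in[0,1]$:*

(a) $\|\hat s_k^v-s_k-\Delta_k\|_\infty\prec\delta^2$.

(b) *$\phi_j^{(i)}(t)\prec\delta^{2i}$ for each $i\ge1$.*

(c) *$G^v_{ij}=n^{-1}\Gamma(X_i,X_j)+O_\prec(\delta^3)$. Moreover $G^v_{ij}\prec\bar G_{ij}$ for a symmetric matrix $\bar G$, not depending on $v$, with nonnegative entries and row sums $\prec1$.*

Part (b) and Taylor's theorem give

$$CV_r(k)-CV(k)\prec n\delta^{2r+2}=k^{r+1}/n^r.\tag{4.3}$$

Since $h_j\prec\delta^2$, we have $ALO=TS'+O_\prec(n\delta^6)$, and (4.3) holds with $r=1$ for $TS$, $TS'$ and $ALO$.

The next lemma represents $CV$ as a $U$-statistic. The centering is not explicit, but the remainder is much smaller than $k^{1/2}$.

**Lemma 4.4.** *There are nonrandom $\mu_k=\mu_k(n)$ such that*

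$$CV(k)=\sum_iw(Z_i,s_k)+U_k-\mu_k+O_\prec(kn^{-1/2}).$$

*They satisfy $\mu_k-t_k/2\prec k\delta$ and $\mu_k(n+1)-\mu_k(n)\prec kn^{-1/2}$.*

The following two lemmas rule out near ties. The first says that different candidates give different fits.

**Lemma 4.5.** *Let $\varepsilon>0$. With probability tending to one,*

$$\|(s_k+\Delta_k)-(s_l+\Delta_l)\|_1\ge n^{-\varepsilon}(k/n)^{1/2}\qquad\text{for all }l<k\le K_n.$$

**Lemma 4.6.** *For $k$ in a finite set, let $T_k=\bar T_k+L_k+U_k$. Here $\bar T_k$ is any constant, $L_k=\sum_{i\le n}\ell_k(Z_i)$ with $E\ell_k=0$, and $U_k=\sum_{i<j\le n}\kappa_k(Z_i,Z_j)$ with $\kappa_k$ any integrable symmetric degenerate kernel. Let $T_k^+,L_k^+,U_k^+$ be formed from $n+\nu$ observations with the same constants and kernels. Put $D_k=T_k^+-T_k$, and let $k^*$ maximize $T_k$. For $x>0$, let $\mathcal E$ be the event that for some $l$,*

$$T_{k^*}-T_l\le x\quad\text{and}\quad E\big(|D_l-D_{k^*}|\bigm|Z_1,\dots,Z_n\big)\ge4x.$$

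*Then*

$$P(\mathcal E)\le\frac{2\nu}{nx}\,E\max_k\big(|L_k^+|+|U_k^+|\big).$$

The last two lemmas concern the example. The first says that, per knot, $k=N$ captures more of $c_N$ than any other comparable or larger $k$.

**Lemma 4.7.** *Let $N\to\infty$ through powers of two, and put $\gamma_k=2\|\Pi_kc_N\|_2^2$. There are constants $0<\gamma'<\gamma$, depending only on $d$, such that $\gamma_N\to\gamma$ and, for each $\varepsilon_0>0$,*

$$\gamma_k\le\gamma'k/N+o(1)\qquad\text{uniformly in }k\ge\varepsilon_0N,\ k\ne N.$$

**Lemma 4.8.** *In each case of Theorem 3.3 there are $\theta_0$, an open interval $J$ containing $\theta_0$, and $c_0>0$, none depending on $A$ or $j_0$, with the following property. If the function $f$ in (3.4) has its values in $J$, and $n\asymp N^{1+2\beta}\to\infty$, then*

$$P\{\mathcal C(N)-CV(N)\ge c_0N^{r+1}/n^r\}\to1.$$

## 5. PROOFS OF THE THEOREMS

*Proof of Theorem 3.1.* Write $R=R_n$ and $\tau=n^{-\eta}R^{-1/2}$. By Lemma 4.2(b), $R\le n^{1-c}$ for large $n$. So we may assume that $\eta$ is small enough that $\eta<\alpha$ and $\tau\ge n^{\eta-1/2}$. Put $\varepsilon=\eta/10$.

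Let $\ell_k(z)$ be $w(z,s_k)-w(z,f^*)$ minus its mean, and let $\bar T_k=n\{\Lambda(s_k)-\Lambda(f^*)\}-\mu_k$. With $T_k=\bar T_k+L_k+U_k$, Lemmas 4.1, 4.2 and 4.4 give

$$CV(k)-\sum_iw(Z_i,f^*)=T_k+O_\prec(kn^{-1/2}),\qquad-\bar T_k\asymp\Omega_k,\qquad|L_k|+|U_k|\prec\Omega_k^{1/2}.\tag{5.1}$$

Let $\mathcal K=\{k\le K_n:\Omega_k\le n^\varepsilon R\}$. W.o.p., the centered score in (5.1) is at most $-c\Omega_k$ for every $k\notin\mathcal K$, and at least $-n^{\varepsilon/2}R$ at a minimizer of $\Omega_k$. Hence $\hat k\in\mathcal K$, and for $l\notin\mathcal K$,

$$CV(\hat k)-CV(l)\ge c\Omega_l\ge c\max(\hat k,l).$$

It remains to consider $l\in\mathcal K$.

Suppose that $l\in\mathcal K$, $l\ne\hat k$ and $CV(\hat k)-CV(l)<\tau\max(\hat k,l)$. Let $K$ be the power of two with $K/2<\max(\hat k,l)\le K$. Then $K\le2\min(n^\varepsilon R,K_n)$. Let $k^*$ maximize $T_k$ on $\mathcal K_K=\mathcal K\cap[1,K]$.

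W.o.p. the remainders in (5.1) are at most $\tau K/2$ on $\mathcal K_K$, so both $T_{\hat k}$ and $T_l$ are within $x=2\tau K$ of $T_{k^*}$. Consequently one of $\hat k,l$, call it $l'$, satisfies

$$l'\in\mathcal K_K,\qquad l'\ne k^*,\qquad\max(l',k^*)>K/2,\qquad T_{k^*}-T_{l'}\le x.\tag{5.2}$$

For each fixed $K$ we apply Lemma 4.6 on $\mathcal K_K$ with $\nu=\lceil n^{1+4\varepsilon}\tau^2K\rceil$. Note that

$$\nu/n\le2n^{4\varepsilon}\tau^2K\le4n^{-15\varepsilon}.$$

The increments are

$$D_k=\sum_{i>n}\zeta_k(Z_i)+\sum_{n<i<j}\kappa_k(Z_i,Z_j),\qquad\zeta_k(Z)=\ell_k(Z)+\xi_k(Z)\Delta_k(X).$$

Let $E'$ denote expectation given $Z_1,\dots,Z_n$. Then $E'\zeta_k=0$. Moreover $\zeta_k$ is affine in $y$, with slope

$$b_1(s_k)+b_1'(s_k)\Delta_k-b_1(f^*)=b_1(s_k+\Delta_k)-b_1(f^*)+O_\prec(K/n).$$

By Condition 3, for any numbers $a,a'$,

$$E(|aY+a'|\mid X)\ge\tfrac12|a|\,E(|Y-m(X)|\mid X)\ge c|a|.$$

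Since $b_1'>0$, Lemma 4.5 now provides a single event $\mathcal A$, with $P(\mathcal A)\to1$, on which

$$E'|\zeta_k-\zeta_l|\ge cn^{-\varepsilon}(K/n)^{1/2}$$

for every $K$ and all distinct $k,l\in\mathcal K_K$ with $\max(k,l)>K/2$.

For independent centered copies $V_1,\dots,V_\nu$ of a variable $V$, the Marcinkiewicz–Zygmund inequality gives $E|\sum V_i|\ge cE(\sum V_i^2)^{1/2}\ge c\nu^{1/2}E|V|$. The double sum in $D_k$ has $L^2$ norm at most $C\nu K^{1/2}/n$. So on $\mathcal A$, for such $k,l$ and large $n$,

$$E'|D_k-D_l|\ge(\nu K/n)^{1/2}\{cn^{-\varepsilon}-C(\nu/n)^{1/2}\}\ge cn^\varepsilon\tau K\ge4x.$$

Lemma 4.1 with $q$ large gives $E\max_{k\in\mathcal K}(|L_k^+|+|U_k^+|)\le Cn^\varepsilon R^{1/2}$. By Lemma 4.6, the probability that $\mathcal A$ occurs and (5.2) holds for some $l'$ is at most

$$Cn^{5\varepsilon}\tau R^{1/2}=Cn^{-\eta/2}.$$

Summing over the $O(\log n)$ values of $K$ completes the proof. ∎

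*Proof of Theorem 3.2.* Take $r=1$ for $TS$, $TS'$ and $ALO$, and keep the notation above. By (4.3), w.o.p. $\mathcal C(k)-CV(k)=o(k)$ uniformly in $k$. Hence the argument following (5.1) shows that $\hat k_{\mathcal C}\in\mathcal K$ too.

Let $k_1=\min(K_n,n^{1/(1+2\beta)})$. Lemma 4.2(b) gives $R\le Cnk_1^{-2\beta}$, and so $\min(R,K_n)\le Ck_1$. Thus $k'=\max(\hat k,\hat k_{\mathcal C})\le Cn^\varepsilon k_1$.

Outside an event of vanishing probability, $\hat k_{\mathcal C}\ne\hat k$ implies, by Theorem 3.1 and (4.3),

$$\tau k'\le CV(\hat k)-CV(\hat k_{\mathcal C})\le2n^\varepsilon k'(k'/n)^r.$$

Since $r\ge\beta$, this gives

$$1\le Cn^{\eta+(r+1)\varepsilon}\,n^{1/2-r}k_1^{r-\beta}\le Cn^{\eta+(r+1)\varepsilon}\,n^{(1-4r\beta)/(2+4\beta)}.$$

If $4r\beta>1$ and $\eta$ is small, this is false for large $n$. ∎

*Proof of Theorem 3.3.* We show that $k=N_j$ competes only with small values of $k$. We then choose $n$ so that the approximation error decides between them.

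Take $\theta_0$ and $J$ from Lemma 4.8 and put $\sigma^2=b''(\theta_0)$. Shrink $J$ so that $|b''/\sigma^2-1|\le\vartheta$ on $J$, where $\vartheta\le1/2$ will be fixed below. For any $A$, a large $j_0$ makes $\|f-\theta_0\|_\infty$ as small as we like. The Newton argument in the proof of Lemma 4.2(b), started at the constant $\theta_0$, then gives $\|s_k-\theta_0\|_\infty\le C\|f-\theta_0\|_\infty$ for all $k$. So we may assume that all the functions at which $\Lambda$ is evaluated below have values in $J$. In this proof $c$, $C$ and the constants in $O(\vartheta)$ do not depend on $A$, $j_0$ or $\vartheta$. The $o(1)$ terms may.

Fix $0<y_-<1/\gamma<y_+<1/\gamma'$. Write $N=N_j$ and $A_N=AN^{-\beta}$, and consider the sample sizes for which

$$y=nA_N^2/(2p\sigma^2N)\in[y_-,y_+].$$

Then $n\asymp N^{1+2\beta}$, so $N=o(K_n)$. As $\beta\le1/4$, we also have $N^\beta=O(n^{1/6})$ and $n^{1/4}=o(N^{1/2})$.

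Let $m^\circ$ be (3.4) with the sum stopped before its $j$th term, and let $f^\circ=(b')^{-1}\circ m^\circ$. Since $N_{j-1}=N^{1/j}$, the first two derivatives of $f^\circ$ are at most $N^{o(1)}$. Since $N_{j+1}=N^{j+1}$, the function $m-m^\circ-A_Nc_N$ is smaller than any power of $1/n$. By Lemma 4.4,

$$T^\circ(k):=CV(k)-\sum_iw(Z_i,f^\circ)=\bar T^\circ_k+L^\circ_k+U_k+O_\prec(kn^{-1/2}).\tag{5.3}$$

Here $\bar T^\circ_k=n\{\Lambda(s_k)-\Lambda(f^\circ)\}-\mu_k$, and $L^\circ_k$ is a centered sum with $L_k^\circ\prec n^{1/2}\|s_k-f^\circ\|_2+1$.

*Small $k$.* Let $k\le\varepsilon_0N$, $s\in S_k$ and $u=s-f^\circ$. Markov's inequality on each cell gives $\|\partial_1(\Pi f^\circ-f^\circ)\|_\infty\le N^{o(1)}$. As $u=\Pi u+(\Pi f^\circ-f^\circ)$, integration by parts in $x_1$ yields

$$\Big|\int c_Nu\Big|\le C(\|u\|_2+\|\partial_1u\|_2)/N\le(Ck\|u\|_2+N^{o(1)})/N.\tag{5.4}$$

Also, when $s$ has its values in $J$,

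$$c\|u\|_2^2\le\int(m-m^\circ)u-\{\Lambda(s)-\Lambda(f^\circ)\}\le C\|u\|_2^2.\tag{5.5}$$

Take $s=s_k$. Since $nA_N^2\le CN$,

$$CnA_Nk\|u\|_2/N\le\tfrac c2n\|u\|_2^2+C\varepsilon_0k.$$

As $\mu_k\ge ck$, we can fix $\varepsilon_0\in(0,1)$ so small that

$$\bar T^\circ_k\le-c(k+n\|s_k-f^\circ\|_2^2)+N^{\beta+o(1)}.\tag{5.6}$$

By (5.3), w.o.p. $T^\circ(k)\le-ck+n^{1/5}$ for all $k\le\varepsilon_0N$.

Now take $k=\lceil n^{1/5}\rceil$ and $s=\Pi f^\circ$, for which $\|u\|_2\le N^{o(1)}k^{-2}$. Since $\Lambda(s_k)\ge\Lambda(s)$, (5.4) and (5.5) give $\bar T^\circ_k\ge-n^{1/5+o(1)}$. By (5.6), then, $n\|s_k-f^\circ\|_2^2\le n^{1/5+o(1)}$. So $T^\circ(k)\ge-n^{0.21}$ w.o.p. for this $k$.

*Large $k$.* Let $k\ge\varepsilon_0N$. The distance from $f^\circ$ to $S_k$ is $o(A_N)$, and $f-f^\circ=\sigma^{-2}A_N\{c_N+O(\vartheta)\}$ uniformly. For $s$ with values in $J$,

$$\Lambda(f)-\Lambda(s)=\tfrac12\sigma^2\{1+O(\vartheta)\}\|s-f\|_2^2.$$

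Apply this to $f^\circ$, $s_k$ and $\Pi f$, using $\Lambda(s_k)\ge\Lambda(\Pi f)$ and $\|s_k-f\|_2\ge\|\Pi f-f\|_2$. We obtain $n\|s_k-f^\circ\|_2^2\le CN$ and

$$\Lambda(s_k)-\Lambda(f^\circ)=A_N^2\{\gamma_k+O(\vartheta)\}/(4\sigma^2).$$

Next, $\int b''(s_k(x))\Gamma(x,x)\,dx=\dim S_k$ and $s_k\to f$ uniformly, so $t_k/(pk)\to1$. Therefore

$$2\bar T^\circ_k/(pN)=y\gamma_k-\{1+o(1)\}k/N+O(\vartheta).$$

By Lemma 4.7 we can fix $\vartheta$ so small that, for large $j$, $\bar T^\circ_k\le-ck$ whenever $k\ge\varepsilon_0N$ and $k\ne N$. We can also arrange that $\bar T^\circ_N\le-cN$ at the smallest sample size in our range and $\bar T^\circ_N\ge cN$ at the largest.

The random terms in (5.3) are $\prec k^{1/2}$ for $k\ge\varepsilon_0N$. Combining the two ranges of $k$, w.o.p.

$$\Big|\max_{k\ne N}T^\circ(k)\Big|\le n^{1/4},\quad\text{and every maximizer is at most }n^{1/4}.\tag{5.7}$$

Since $\mathcal C(k)-CV(k)=o(k)$ uniformly, (5.7) holds also with $\mathcal C$ in place of $CV$.

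*The sample size.* By Lemma 4.8, with probability tending to one,

$$\mathcal C(N)-CV(N)\ge D_N:=cA^{2r}N^{1-2r\beta}.$$

Here $D_N\ge cA^{2r}N^{1/2}$ and $D_N=o(N)$. By Lemma 4.4, $\bar T^\circ_N$ changes by $o(N^{1/2})$ when $n$ increases by one. So our range contains an $n_j$ at which $\bar T^\circ_N=-D_N/2+o(N^{1/2})$.

As $E(L_N^\circ+U_N)^2\le CN$, Chebyshev's inequality shows that, with probability at least $1-CN/D_N^2-o(1)$,

$$CV(N)-\sum_iw(Z_i,f^\circ)\le-D_N/5,\qquad\mathcal C(N)-\sum_iw(Z_i,f^\circ)\ge D_N/5.$$

By (5.7) we then have $\hat k\le n^{1/4}$ and $\hat k_{\mathcal C}=N$. Finally $N/D_N^2\le CA^{-4r}N^{4r\beta-1}$. This is small for large $A$, and it tends to zero if $\beta<1/(4r)$. ∎

## 6. PROOFS OF THE LEMMAS OF SECTION 4

*Proof of Lemma 4.1.* Part (a) follows from Rosenthal's inequality. Part (b) follows from its analogue for degenerate $U$-statistics, obtained by decoupling and two applications of that inequality; see [9].

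For (c), truncate $F$ and $F^{(i)}$ at a large power of $n$, and set them equal to zero where they are undefined. Their difference then has $L^q$ norm $O(n^\varepsilon x)$ for all $q$ and $\varepsilon$. So does the $i$th martingale difference of $F$, since it equals that of $F-F^{(i)}$. Now apply Burkholder's inequality. If $EF^2\le n^C$, the truncation has a negligible effect on the mean. ∎

We will use the Newton–Kantorovich theorem in the following form. Suppose that $\|\Psi(s)\|\le x$, $\|\Psi'(s)^{-1}\|\le A_0$, $\Psi'$ is $A_1$-Lipschitz within distance $2A_0x$ of $s$, and $2A_0^2A_1x\le1$. Then $\Psi$ has a zero within that distance of $s$.

*Proof of Lemma 4.2.* (a) The $L^2$ bound is immediate. Let $\Pi(\omega u)=u'$, and write $u=\sum u_t(x_t)$ with $\|u_t\|_2\le\|u\|_2\le C\|u'\|_\infty$. Integrate the equation against a B-spline $B(x_t)$. For $t'\ne t$,

$$\Big|\int\omega u_{t'}B\Big|\le C\|u_{t'}\|_1/k.$$

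Hence $|\int\omega_tu_tB|\le C\|u'\|_\infty/k$, where $\omega_t$ is the $t$th marginal of $\omega$. By Demko's bound, the B-spline coefficients of $u_t$ are $O(\|u'\|_\infty)$.

(b) Let $\Psi(s)=Ew_1(Z,s)\Pi(\cdot,X)$. By (4.1), its first two derivatives are bounded in sup norm on bounded sets. Since $\Psi(f^*)=0$ and $\|\Pi f^*-f^*\|_\infty\le Ck^{-\beta}$, we have $\|\Psi(\Pi f^*)\|_\infty\le Ck^{-\beta}$. On $S_k$, $-\Psi'$ has the form considered in (a).

For large $k$, the Newton–Kantorovich theorem gives a zero $s_k\in S_k$ within $Ck^{-\beta}$ of $f^*$. It is the maximizer by strict concavity. Each of the finitely many remaining $S_k$ lies in some $S_{ik}$ with $i$ large, on which $\Lambda$ has compact upper level sets. So $s_k$ exists for these $k$ too. The last assertion is Taylor's theorem at $f^*$. ∎

*Proof of Lemma 4.3.* Let $\Psi_v(s)=n^{-1}\sum v_iw_1(Z_i,s)\Pi(\cdot,X_i)$. The bound in (4.1) varies by at most a constant factor when $x$ moves within a cell. So Lemma 4.1(a) gives

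$$\sup_xn^{-1}\sum_i|\Pi(x,X_i)|\prec1.\tag{6.1}$$

Hence, in sup norm and on bounded sets, each derivative of $\Psi_v$ in $s$ is $\prec1$. A single summand of $\Psi_v$, and each of its derivatives, is $\prec\delta^2$.

Let $\hat H=-\Psi_{\mathbf 1}'(s_k)$ and $W=\hat H-H$. The matrix Bernstein inequality [15], applied after truncating the $Y_i$ at $n^\varepsilon$, gives $\|W\|_{2\to2}\prec\delta$. Indeed, the summands have norm $\prec k/n$ and the variance parameter is $O(k/n)$.

Put $V=-H^{-1}W$. Then $\|V\|_{\infty\to\infty}\prec1$, and for a large fixed $q$,

$$\|V^q\|_{\infty\to\infty}\le Ck^{1/2}\|V\|_{2\to2}^q\prec n^{-1}.$$

Thus $\hat H^{-1}=(I-V^q)^{-1}(I+V+\dots+V^{q-1})H^{-1}$ is $\prec1$ in sup norm.

Since $\Psi_v(s_k)=H\Delta_k+O_\prec(\delta^2)\prec\delta$, the Newton–Kantorovich theorem gives a zero $\hat s_k^v$ with $\|\hat s_k^v-s_k\|_\infty\prec\delta$. The operator $\hat H^v=-\Psi_v'(\hat s_k^v)$ differs from $\hat H$ by $O_\prec(\delta)$ in sup norm. As the difference is self-adjoint, the same is true in $L^2$ norm. So $(\hat H^v)^{-1}\prec1$ in both norms. Concavity and the implicit function theorem give uniqueness and smoothness.

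(a) Expanding $\Psi_v$ at $s_k$ gives

$$\hat H(\hat s_k^v-s_k-\Delta_k)=-W\Delta_k+O_\prec(\delta^2).$$

For a fixed point $x_0$, $(W\Delta_k)(x_0)=n^{-2}\sum_{i,j}\kappa(Z_i,Z_j)$, where

$$\kappa(z,z')=\{-w_2(z,s_k)\Pi(x_0,x)\Gamma(x,x')-\Pi(x_0,x')\}\xi_k(z').$$

This kernel has mean zero in $z$ because $H\Gamma(\cdot,x')=\Pi(\cdot,x')$. It has mean zero in $z'$ because the expression in braces belongs to $S_k$ as a function of $x'$.

By (4.2), Lemma 4.1(b) applies with $(E\kappa^2)^{1/2}\le Ck$, $A_1=Ck^{3/2}$ and $A_0=Ck^2$. So the terms with $i\ne j$ contribute $O_\prec(\delta^2)$. By (6.1), so do the terms with $i=j$.

(b) Let $s(t)$ be the fit with $v_j=1-t$. Differentiating $\Psi_v(s(t))=0$ $i$ times expresses $\hat H^vs^{(i)}$ as a sum of terms of two kinds. The first are higher derivatives of $\Psi_v$, applied to lower derivatives of $s$ of total order $i$. The second are the $j$th summand or its derivatives, applied to derivatives of $s$ of total order $i-1$. By induction $\|s^{(i)}\|_\infty\prec\delta^{2i}$, and the chain rule gives (b).

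(c) We have $nG^v_{ij}=\langle\Pi(\cdot,X_i),(\hat H^v)^{-1}\Pi(\cdot,X_j)\rangle$ and $\|(\hat H^v)^{-1}-H^{-1}\|_{2\to2}\prec\delta$. This gives the first assertion.

Define $G^0$ by the same formula with $\hat H$. For a suitable choice of signs, $\sum_j|G^0_{ij}|$ is the value at $X_i$ of $\hat H^{-1}\{n^{-1}\sum_j\pm\Pi(\cdot,X_j)\}$. So it is $\prec1$ by (6.1).

The resolvent identity gives $G^v=G^0+G^0DG^v$, where $D$ is diagonal. All the entries of $D$ are $\prec1$, and all but two are $\prec\delta$. As $G^0_{ij}\prec\delta^2$, the absolute row sums of $G^0D$ are $\prec\delta$. Iterate the identity $q$ times, with $q$ fixed so that $\delta^q\le1/n$. We may then take $\bar G_{ij}=\sum_{l=1}^q(|G^0|^l)_{ij}+1/n$, where $|G^0|$ is the matrix of absolute values. ∎

*Proof of Lemma 4.4.* By (3.2), $CV=M-\mathcal P$, where

$$\mathcal P=\sum_j\int_0^1G_{jj}^v(e_j^v)^2\,dv_j,$$

the other weights in the $j$th term being one. Let $F=CV-\sum w(Z_j,s_k)-U_k$. A superscript $(i)$ means that $Z_i$ is deleted, with $\kappa_k$ unchanged. By Lemma 4.3(a),

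$$M-M^{(i)}=\int_0^1w(Z_i,\hat s_k^v)\,dv_i=w(Z_i,s_k)+\xi_k(Z_i)\Delta_k(X_i)+O_\prec(\delta^2),$$

while $U_k-U_k^{(i)}=\xi_k(Z_i)\Delta_k(X_i)+O_\prec(\delta^2)$. For $j\ne i$, (3.2) and Lemma 4.3(c) give

$$\frac{\partial}{\partial v_i}\{G^v_{jj}(e_j^v)^2\}\prec\delta^2(\bar G+\bar G^2)_{ij}$$

uniformly in $v_i,v_j$. The sum of these bounds over $j$ is $\prec\delta^2$, and so is the $i$th term of $\mathcal P$. Hence $F-F^{(i)}\prec\delta^2$, and Lemma 4.1(c) gives $F=-\mu_k+O_\prec(kn^{-1/2})$.

To evaluate $\mu_k$, put $\Sigma=\sum\kappa_k(Z_j,Z_j)=t_k+O_\prec(kn^{-1/2})$. Taylor's theorem, Lemma 4.3(a) and the bound $\|W\|_{2\to2}\prec\delta$ give

$$M-\sum w(Z_j,s_k)=\tfrac n2\langle\Delta_k,H\Delta_k\rangle+O_\prec(n\delta^3)=U_k+\tfrac12\Sigma+O_\prec(k\delta).$$

By Lemma 4.3(a) and (c), $\mathcal P=\Sigma+O_\prec(k\delta)$. So $F=-t_k/2+O_\prec(k\delta)$.

Finally, apply the bound on $F-F^{(n+1)}$ at sample size $n+1$. Changing the factor $1/(n+1)$ in $\kappa_k$ to $1/n$ changes $U_k$ by $O_\prec(k^{1/2}/n)$. This gives the bound on $\mu_k(n+1)-\mu_k(n)$. ∎

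*Proof of Lemma 4.5.* We may assume $\varepsilon<1/2$. For $u\in S_k$ and $0<i<k$, let $J_i(u)$ be $k^{-d}$ times the jump of $\partial_1^du$ at $x_1=i/k$. By scaling and equivalence of norms, the integral of $|u|$ over the slab $|x_1-i/k|<1/(4k)$ is at least $c|J_i(u)|/k$. This remains true if we subtract from $u$ a function that is a polynomial of degree $d$ in $x_1$ on the slab. In particular, $\sum_i|J_i(u)|\le Ck\|u\|_1$.

For $l<k$, let $\mathcal I$ be the set of $i$ for which $il/k$ is at distance at least $1/4$ from the integers. As $i$ runs from $0$ to $k-1$, $il/k$ is uniformly distributed modulo one on the multiples of $1/k'$, where $k'=k/\gcd(k,l)\ge2$. So $|\mathcal I|\ge k/3$. The slabs with $i\in\mathcal I$ contain no knot of $S_l$, whence

$$\|u-u'\|_1\ge\frac ck\sum_{i\in\mathcal I}|J_i(u)|,\qquad u\in S_k,\ u'\in S_l.\tag{6.2}$$

The functional $J_i$ has norm $\asymp k^{1/2}$ on $(S_k,\|\cdot\|_2)$. The upper bound follows from $|J_i(u)|\le C\|u\|_\infty$, and the lower bound from the B-spline whose support begins at $i/k$. The function $\Gamma_i(x)=J_i(\Gamma(\cdot,x))$ is $H^{-1}$ applied to the element of $S_k$ representing $J_i$. So $\|\Gamma_i\|_2\asymp k^{1/2}$. By (4.2), $\sum_i|\Gamma_i(x)|\le Ck$.

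It follows that $J_i(\Delta_k)=n^{-1}\sum_j\xi_k(Z_j)\Gamma_i(X_j)$ has variance $\asymp\delta^2$ and Lyapunov ratio $O(\delta)$. By the Berry–Esseen theorem,

$$P\{|J_i(s_k+\Delta_k)|\le t\delta\}\le C(t+\delta),\qquad t>0.\tag{6.3}$$

For $k\le n^{\varepsilon/4}$, take $t=Cn^{-\varepsilon}$ and sum (6.3) over the at most $n^{\varepsilon/2}$ pairs $(k,i)$. The sum tends to zero, and (6.2) gives the result for these $k$.

For $k>n^{\varepsilon/4}$, let $F=\sum_{i\in\mathcal I}|J_i(s_k+\Delta_k)|$. By (6.3), $EF\ge ck\delta$. Deleting one summand of $\Delta_k$ changes $F$ by $O_\prec(k/n)$, so Lemma 4.1(c) gives $F-EF\prec k^{1/2}\delta$. Thus w.o.p. $F\ge ck\delta/2$ for all such pairs $(k,l)$, and (6.2) applies again. ∎

*Proof of Lemma 4.6.* We bound $E\max T_k^+-E\max T_k$ from both sides. The lower bound is in the spirit of Doob's upcrossing inequality. The upper bound is the exchange argument familiar from algorithmic stability [3].

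By degeneracy, $E'D_k=0$, where $E'$ is expectation given $Z_1,\dots,Z_n$. Hence for any $l$,

$$E'\max_kT_k^+-T_{k^*}\ge E'(T_l^+-T_{k^*}^+)_+\ge\tfrac12E'|D_l-D_{k^*}|-(T_{k^*}-T_l).$$

The left side is always nonnegative, and it is at least $x$ on $\mathcal E$. So $E\max T_k^+-E\max T_k\ge xP(\mathcal E)$.

Let $k^+$ be the first maximizer of $T_k^+$ in a fixed ordering. Then $\max T_k^+-\max T_k\le D_{k^+}$. Since $k^+$ is a symmetric function of all $n+\nu$ observations, averaging over permutations gives

$$ED_{k^+}=\frac{\nu}{n+\nu}EL^+_{k^+}+\Big\{1-\frac{n(n-1)}{(n+\nu)(n+\nu-1)}\Big\}EU^+_{k^+}.$$

Both coefficients lie in $[0,2\nu/n]$. ∎

*Proof of Lemma 4.7.* The projection $\Pi_kc_N$ is a uniformly bounded spline in $x_1$. Removing its $2d$ boundary B-splines changes it by $O(k^{-1/2})$ in $L^2$ and leaves a periodic spline. So, up to $o(1)$, we may compute $\gamma_k$ with periodic splines.

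These have an orthogonal basis consisting of the constant and, for each nonzero residue $a$ modulo $k$, the function $\sum_{j\equiv a}j^{-d-1}e^{2\pi ijx_1}$. The frequencies of $c_N$ are $\pm N/2$.

If $k=N$, the two frequencies lie in one residue class. Its basis function is proportional to $\sum_{j=1,3,\dots}j^{-d-1}c_{jN}$. This gives

$$\gamma=(1+3^{-2d-2}+5^{-2d-2}+\cdots)^{-1}>\gamma':=(1+2^{-2d-2})^{-1}.$$

If $k$ is a proper divisor of $N$, it divides $N/2$ and the projection vanishes.

If $k$ does not divide $N$, the two classes are distinct. We then get the value $\chi(N/2k)$, where

$$\chi(u)=u^{-2d-2}\Big/\sum_{j=-\infty}^\infty(u+j)^{-2d-2}.$$

It remains to show that $2u\chi(u)\le\gamma'$. For $u\le1/3$, use $\chi\le1$. For $1/3\le u\le1/2$, the terms $j=0,-1$ give $\chi\le\gamma'$. For $u\ge1/2$, the denominator is at least $2\cdot2^{2d+2}$ by convexity, so $2u\chi(u)\le1/2$. ∎

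*Proof of Lemma 4.8.* Here $k=N$ and $\|\hat s_N-f\|_\infty\prec\delta$, since $N^{-\beta}\asymp\delta$. Put $\sigma^2=b''(\theta_0)$, and take $J$ so small that $\sigma^2/2\le b''\le2\sigma^2$ on it. By Lemma 4.3(c), w.o.p. $h_j\asymp\delta^2/\sigma^2$, with constants depending only on $p$ and $d$. The matrix $G$ is nonnegative definite, and

$$|G_{jl}|\le\max_ih_i,\qquad\sum_la_lG_{jl}^2=h_j.\tag{6.4}$$

Also $n^{-1}\sum|e_j|^q\to E|Y-m(X)|^q$ in probability. We write $b_l'''$ and $b_l''''$ for the derivatives at $\hat s_N(X_l)$.

*Cases* (a) *and* (b). By (3.3) and (4.3), $CV_1-CV=Q_1+Q_2+O_\prec(n\delta^6)$. Both $TS'-CV$ and $ALO-CV$ equal $Q_2+O_\prec(n\delta^6)$. Moreover $TS\ge CV_1$, and $Q_1\ge cn\delta^4$ with probability tending to one. It remains to bound $2Q_2=\sum_{j,l}e_j^3b_l'''G_{jl}^3$ from below.

Let $\tilde G$ be the matrix $G$ formed with $b''(f(X_l))$ in place of $a_l$. It depends only on the design. The resolvent identity and (6.4) give $G_{jl}-\tilde G_{jl}\prec\delta^3$ and $\sum_{j,l}(G_{jl}^2+\tilde G_{jl}^2)\le CN$. So replacing $G$ by $\tilde G$ and $\hat s_N$ by $f$ changes $Q_2$ by $O_\prec(n\delta^5)$.

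Given the design, $(Y_j-m(X_j))^3$ has mean $\tilde b_j=b'''(f(X_j))$, and its coefficient in the resulting sum is $\prec\delta^4$. By Chebyshev's inequality,

$$2Q_2=\sum_{j,l}\tilde b_j\tilde b_l\tilde G_{jl}^3+o_p(n\delta^4)=\sum_{i,i',i''}\Big\{\sum_j\tilde b_j\,(\psi_i\psi_{i'}\psi_{i''})(X_j)\Big\}^2+o_p(n\delta^4).$$

Here $\{\psi_i\}$ is any basis of $S_N$ that is orthonormal for the inner product $\sum_jb''(f(X_j))u(X_j)u'(X_j)$. The sum of squares is nonnegative, which proves (a) for any $\theta_0$.

For (b), choose $\theta_0$ and $J$ so that $b'''$ has one sign and is bounded away from zero on $J$. Let the basis contain at least $cN$ normalized B-splines in $x_1$ with disjoint supports. If the support of such a $\psi_i$ contains $n_i$ design points, Hölder's inequality gives $|\sum_j\tilde b_j\psi_i^3(X_j)|\ge cn_i^{-1/2}$. So the sum of squares is at least $c\sum1/n_i\ge cN^2/n$.

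*Case* (c). Let $z_l$ be the change in the fitted value at $X_l$ when $v_j=1-t$. The likelihood equations read

$$z_i=-\lambda G_{ij}-\sum_lG_{il}\big(b_l'''z_l^2/2+b_l''''z_l^3/6+\cdots\big),\qquad\lambda=t\big(e_j-a_jz_j-b_j'''z_j^2/2-\cdots\big).$$

Hence $z_j=-h_j\lambda-\rho_j\lambda^2/2+\rho_j'\lambda^3+\cdots$, where $\rho_j=\sum_lb_l'''G_{jl}^3$ and

$$\rho_j'=\tfrac16\sum_lb_l''''G_{jl}^4-\tfrac12\sum_{i,l}(b_i'''G_{ji}^2)G_{il}(b_l'''G_{jl}^2)\le\tfrac16\sum_lb_l''''G_{jl}^4.$$

Substituting in $\phi_j(t)-\phi_j(0)=e_jz_j-a_jz_j^2/2-b_j'''z_j^3/6-\cdots$ gives

$$\phi_j'''(0)/6=-2a_j^2h_j^3e_j^2-2a_jh_j\rho_je_j^3+\tfrac23b_j'''h_j^3e_j^3+\rho_j'e_j^4.$$

Given $\varepsilon_1\in(0,1)$, we can choose $\theta_0$ and $J$ so that $|b'''|\le\varepsilon_1\sigma^3$ and $b''''\le\varepsilon_1\sigma^4$ on $J$. Take $\theta_0=0$ in Examples 1 and 2, and $\theta_0$ large in Example 3. Then $E(Y-m(X))^4\le C\sigma^4$, and (6.4) gives $|\rho_j|\le C\varepsilon_1\delta^4/\sigma^3$ and $\rho_j'\le C\varepsilon_1\delta^6/\sigma^4$. So, with probability tending to one,

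$$CV_2-CV=-\sum_j\phi_j'''(0)/6+O_\prec(n\delta^8)\ge(c-C\varepsilon_1)n\delta^6.$$

Here $c$ and $C$ depend only on $p$ and $d$, so it suffices to take $\varepsilon_1$ small.

*Case* (d). Take $\theta_0=0$. In the normal model $\phi_j(t)=\frac12Y_j^2-\frac12e_j^2(1-th_j)^{-2}$. Therefore, with probability tending to one,

$$CV_r-CV=\tfrac12\sum_je_j^2\sum_{i>r}(i+1)h_j^i\ge cn\delta^{2r+2}.\qquad∎$$
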